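\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\II}{\mathbb I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\mx}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Global reduction of regular linear port-Hamiltonian\\ descriptor systems with smooth coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduction of linear time-varying port-Hamiltonian descriptor systems to standard port-Hamiltonian systems is extended to all systems with smooth coefficients whose state equation is regular, i.e., has a well-defined differentiation-index. The index is arbitrary, no constant rank is assumed for the factors $E$ and $Q$ of the Hamiltonian, and the input may enter the hidden constraints. It is shown that such a system reduces, on the whole time interval, to a standard port-Hamiltonian system with one additional output term $M\dot u+\frac12\dot Mu$, where $M\ge0$. Stored energy and dissipated power are preserved. Regularity is shown to force $Q$ to have constant rank, whereas the rank of $E$ may vary. For the same class of systems, a global condensed form and a sharp index bound are obtained, and a port-Hamiltonian reformulation of index at most one is shown to exist whenever an unstructured one exists.
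\end{abstract}

\section{Introduction}

Network models of physical systems combine energy storage, dissipation and algebraic constraints. In the linear time-varying case these features are captured by the \emph{port-Hamiltonian descriptor systems} (pHDAEs) of Beattie, Mehrmann, Xu and Zwart \cite{BMXZ},
\begin{equation}\label{ph}
\begin{aligned}
E\dot x&=[(J-R)Q-EK]x+(B-P)u,\\
y&=(B+P)^TQx+(S+N)u,
\end{aligned}
\end{equation}
with state $x(t)\in\mathbb R^n$, input and output $u(t),y(t)\in\mathbb R^m$, and Hamiltonian $\cH(x)=\frac12x^TQ^TEx$. Throughout this paper all coefficients, inputs and solutions are real and \emph{smooth}, meaning $C^\infty$, on a compact interval $\II=[t_0,t_f]$. We usually omit the argument $t$, and $W\ge0$ means that $W$ is pointwise symmetric positive semidefinite.

A basic question is whether the constraints in \eqref{ph} can be eliminated without losing the port-Hamiltonian (pH) structure. For differentiation-index at most one this is proved in \cite[Theorem~19]{BMXZ}. Higher index is treated in \cite[Section~6]{BMXZ} under three restrictions: $E$ has constant rank, a certain block of $Q$ has constant rank, and the hidden constraints do not contain the input.

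The later condensed forms of Scholz \cite{Sch19} and of Mehrmann and Unger \cite{MU23} also rest on constant rank assumptions. Kunkel and Mehrmann \cite{KM23} obtained global canonical forms under regularity alone for state equations that are exactly self-adjoint or skew-adjoint. These cover the state equation of \eqref{ph} when $Q=I$ and $R=0$. For constant coefficients with $K=0$ much more is known, including the bound two for the index of regular pencils \cite{MMW18} and criteria for regularization by output feedback \cite{CM26}. In that case the transfer function is a proper function plus a term $sM$ with $M\ge0$. This is classical for positive real functions \cite{AV73} and has been used for pHDAEs in \cite{MSMV22}.

Our first aim is to remove all three restrictions. Apart from smoothness, we assume only that the state equation is regular (Hypothesis~\ref{hyp}), as is also assumed in \cite[Section~6]{BMXZ}. The main result, Theorem~\ref{thm:main}, reduces \eqref{ph} on all of $\II$ to
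\begin{equation}\label{red}
\begin{aligned}
\dot x_1&=(\hat J-\hat R)\hat Qx_1+(\hat B-\hat P)u,\\
y&=(\hat B+\hat P)^T\hat Qx_1+(\hat S+\hat N)u+M\dot u+\tfrac12\dot Mu,
\end{aligned}
\end{equation}
where the coefficients are smooth and satisfy
\begin{equation}\label{redcond}
\hat Q=\mx{I_r&0\\0&0},\quad \hat J=-\hat J^T,\quad \hat N=-\hat N^T,\quad
\hat W=\mx{\hat R&\hat P\\ \hat P^T&\hat S}\ge0,\quad M\ge0 .
\end{equation}
For $M=0$ this is a \emph{standard pH system}. The reduction preserves the stored energy and the dissipated power. We also prove that $Q$ automatically has constant rank, and use this to obtain a global condensed form.

Our second aim is to determine, for regular pHDAEs, how large the index can be and how far it can be lowered. The differentiation-index is at most $2+\dim\ker Q$, and this value is attained for every dimension of $\ker Q$. Nevertheless, the input-output pairs are always those of a pHDAE of index at most two. Moreover, whenever the solutions can be described by some regular system of index at most one, they can be described by a pHDAE of index at most one.

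The proofs combine the derivative array theory of Campbell \cite{Cam87} and Kunkel and Mehrmann \cite{KM06} with the power balance, applied to arbitrary inhomogeneities. They use no staircase reduction, and so they are unaffected by rank changes in $E$. Two further ingredients are known. The term $M\dot u+\frac12\dot Mu$ is the law of a lossless time-varying reactance; see \cite{AM74} for time-varying passive network theory. For ordinary time-varying systems, the separation of states without energy and the passage from a storage function to a pH representation are studied in \cite{CGHMM}.

Section~\ref{sec:def} recalls the definitions and gives a solution formula and two examples. Section~\ref{sec:prop} derives the consequences of the power balance. The condensed form and the main theorem are proved in Section~\ref{sec:main}, and regularization is treated in Section~\ref{sec:reg}.

\section{Regular port-Hamiltonian differential-algebraic equations}\label{sec:def}

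We use \cite[Definition~5]{BMXZ}, with the lower bound on the Hamiltonian expressed as in \cite[Lemma~6]{BMXZ}.

\begin{definition}\label{def:ph}
A system \eqref{ph} with $n\times n$ coefficients $E,Q,J,R,K$ and with $R=R^T$, $S=S^T$, $N=-N^T$ is a \emph{pHDAE} if
\begin{itemize}
\item[i)] $H:=Q^TE\ge0$ and $\dot H=Q^T(EK-JQ)+(EK-JQ)^TQ$;
\item[ii)] $W:=\mx{Q^TRQ&Q^TP\\P^TQ&S}\ge0$.
\end{itemize}
\end{definition}

The symmetry of $R$ is no restriction, since a skew-symmetric part can be moved into $J$. We abbreviate
\[
L=J-R,\quad A=LQ-EK,\quad G=B-P,\quad \Delta=Q^TRQ\ge0,\quad \cD=E\frac d{dt}-A .
\]
For every smooth $x$, with $f=\cD x$, condition i) gives the \emph{power balance}
\begin{equation}\label{bal}
\frac d{dt}\cH(x)=x^TQ^T(f+Ax)+x^TQ^T(EK-JQ)x=f^TQx-x^T\Delta x .
\end{equation}
For solutions of \eqref{ph} we have $f=Gu$, and \eqref{bal} becomes
\begin{equation}\label{balu}
\frac d{dt}\cH(x)=u^Ty-\mx{x\\u}^TW\mx{x\\u}.
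\end{equation}
The quadratic form in $W$ is the \emph{dissipated power}.

To \emph{transform} \eqref{ph} with smooth, pointwise invertible $U,V$ means to substitute $x=V\tilde x$, to multiply the state equation by $U^T$, and to replace $Q$ by $U^{-1}QV$. By \cite[Theorem~12]{BMXZ} the result is a pHDAE with the same Hamiltonian, and hence with the same dissipated power along solutions.

A smooth matrix function $\Gamma$ of constant rank has smooth bases for its kernel and range and a smooth Moore--Penrose inverse $\Gamma^+$. It can be brought to the form $\diag(I,0)$ by smooth invertible factors; see \cite[Theorem~3.9]{KM06}.

Stacking $\cD x=f$ and its first $\ell$ derivatives gives the derivative array
\[
\cM_\ell\mx{\dot x\\ \vdots\\ x^{(\ell+1)}}=\cN_\ell x+g_\ell,\qquad
\cN_\ell=\mx{A\\ \vdots\\ A^{(\ell)}},\qquad g_\ell=\mx{f\\ \vdots\\ f^{(\ell)}},
\]
with a square matrix function $\cM_\ell$.

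\begin{hypothesis}\label{hyp}
There are integers $\ell\ge0$, $a$ and $d=n-a$ such that the following holds on $\II$.
\begin{enumerate}
\item $\rank\cM_\ell=(\ell+1)n-a$. Let $Z_2$ be a smooth basis of $\ker\cM_\ell^T$.
\item $\rank Z_2^T\cN_\ell=a$. Let $T_2$ be a smooth basis of $\ker Z_2^T\cN_\ell$.
\item $\rank ET_2=d$. Let $Z_1$ be smooth, of size $n\times d$, with $Z_1^TET_2$ invertible.
\end{enumerate}
\end{hypothesis}

We call the system \emph{regular} if Hypothesis~\ref{hyp} holds. This is equivalent to the existence of the differentiation-index \cite[Section~3.3]{KM06}. The smallest admissible $\ell$ is the \emph{strangeness-index} $\mu$, and the differentiation-index is $\mu+1$ unless $a=0$. Systems with $\mu=0$, i.e., of differentiation-index at most one, are called \emph{strangeness-free}.

We need the following result from \cite[Section~3.3]{KM06}. Under Hypothesis~\ref{hyp}, for every smooth $f$ the equation $\cD x=f$ has the same solutions as
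\begin{equation}\label{km}
Z_1^T\cD x=Z_1^Tf,\qquad Z_2^T\cN_\ell x+Z_2^Tg_\ell=0 .
\end{equation}
The next lemma restates this standard theory as a solution formula. It does not use the pH structure.

\begin{lemma}\label{lem:sol}
Hypothesis~\ref{hyp} holds with the values $\ell$ and $d$ if and only if there are smooth $n\times d$ functions $\Phi,\Psi$, with $\Phi$ of full column rank, and smooth $n\times n$ functions $X_0,\dots,X_\ell$ such that, for every $f$, the solutions of $\cD x=f$ are exactly the functions
\begin{equation}\label{sol}
x=\Phi z+\sum_{j=0}^\ell X_jf^{(j)}\qquad\text{with}\qquad \dot z=\Psi^Tf .
\end{equation}
In this case $z=\Psi^TEx$ and $\Psi^TE\Phi=I$. With $X_j:=0$ for $j>\ell$,
\begin{equation}\label{rec}
E(\dot X_0+\Phi\Psi^T)-AX_0=I,\qquad E(\dot X_j+X_{j-1})=AX_j\quad(j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Assume Hypothesis~\ref{hyp}. The second equation in \eqref{km} says that $x=T_2\xi+\mathcal Xf$, where $\mathcal X$ is a differential operator of order at most $\ell$. The first then becomes an explicit linear differential equation for $\xi$. Let $\Theta$ be its fundamental matrix and put $\xi=\Theta\eta$. Then $\dot\eta=\mathcal Yf$ with $\mathcal Y$ of order at most $\ell+1$. By repeated use of the product rule we write $\mathcal Yf=\frac d{dt}(\mathcal Y_1f)+\Psi^Tf$ with $\mathcal Y_1$ of order at most $\ell$. Setting $z=\eta-\mathcal Y_1f$ and $\Phi=T_2\Theta$ gives \eqref{sol}.

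Now assume only \eqref{sol}. At any fixed time, the values of $z$, of $f$, and of finitely many derivatives of $f$ can be prescribed freely. Inserting \eqref{sol} into $\cD x=f$ and comparing coefficients therefore gives \eqref{rec}.

For arbitrary $x$ and $f=\cD x$, the function $z=\Phi^+(x-\sum X_jf^{(j)})$ has the form $\sum_{j\le k}\Gamma_jx^{(j)}$, and $\dot z=\Psi^T(E\dot x-Ax)$. Comparing the highest derivatives of $x$ gives successively $\Gamma_k=\dots=\Gamma_1=0$ and $\Gamma_0=\Psi^TE$. Taking $f=0$ shows that $\Psi^TE\Phi=I$.

Since $\cD x=f$ is solvable for every $f$, the matrix $[-\cN_\ell,\ \cM_\ell]$ has full row rank, and its kernel has dimension $n$. By \eqref{sol}, the first block components of the kernel vectors form the space $\range\Phi$. Hence $\dim\ker\cM_\ell=n-d$, and $Z_2^T\cN_\ell$ has kernel $\range\Phi$. As $E\Phi$ has rank $d$, Hypothesis~\ref{hyp} holds.
\end{proof}

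From now on we take $\ell=\mu$. By the lemma, $X_\mu\not\equiv0$ if $\mu\ge1$. The following two regular pHDAEs lie outside the scope of the reduction in \cite{BMXZ}. Coefficients that are not listed are zero.

\begin{example}\label{ex:gyr}
Let $c_1,c_2\ge0$ be smooth with $c_1c_2\equiv0$. Two lossless variable capacitors coupled by a gyrator are described by
\[
E=\mx{c_1&0\\0&c_2},\qquad J=\mx{-\dot c_1/2&1\\-1&-\dot c_2/2},\qquad Q=B=I .
\]
The operators $\mathcal C_i=c_i\frac d{dt}+\frac12\dot c_i$ satisfy $\mathcal C_1\mathcal C_2=\mathcal C_2\mathcal C_1=0$, so
\[
\cD=\mx{\mathcal C_1&-1\\1&\mathcal C_2},\qquad \cD^{-1}=\mx{\mathcal C_2&1\\-1&\mathcal C_1}.
\]
The system is regular with $d=0$, although the rank of $E$ may change infinitely often.
\end{example}

\begin{example}\label{ex:chain}
Let $n\ge2$, let $e_j$ be the unit vectors, and put $Q=\diag(I_2,0)$, $B=e_2$,
\[
E=e_1e_1^T+\sum_{j=3}^ne_je_{j-1}^T,\qquad J=e_1e_2^T-e_2e_1^T,\qquad K=-\sum_{j=3}^ne_{j-1}e_j^T .
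\]
Then $H=e_1e_1^T$ and $Q^TEK=0$, so this is a pHDAE. The equation $\cD x=f$ reads
\[
x_1=f_2,\qquad x_2=\dot x_1-f_1,\qquad x_j=\dot x_{j-1}-f_j\quad(j\ge3).
\]
The system is regular with $\mu=n-1$. For $f=Bu$ we get $x_j=u^{(j-1)}$ and $y=\dot u$. Thus a singular $Q$ together with $K\ne0$ permits any index, even with constant coefficients.
\end{example}

\section{Properties of regular pHDAE systems}\label{sec:prop}

We use two elementary facts about a smooth matrix function $\Gamma\ge0$. First, $v^T\Gamma(t)v=0$ implies $\Gamma(t)v=0$. Second, for $v\in\ker\Gamma(t)$ the function $v^T\Gamma(\cdot)v$ has a minimum at $t$. Hence
\begin{equation}\label{min}
\begin{gathered}
\text{the form $\dot\Gamma(t)$ restricted to $\ker\Gamma(t)$ is zero if $t_0<t<t_f$,}\\
\text{and it is semidefinite if $t$ is an end point.}
\end{gathered}
\end{equation}
For a regular pHDAE we define
\[
\Sigma=\Phi^TH\Phi\ge0,\qquad \Lambda=X_0^THX_0\ge0,\qquad C=Q\Phi,\qquad F=QX_0 .
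\]
Although $x$ depends on $\mu$ derivatives of $f$, the energy depends on none of them, and $Qx$ on at most one.

\begin{lemma}\label{lem:split}
For a regular pHDAE, every solution \eqref{sol} satisfies
\begin{equation}\label{split}
\cH(x)=\tfrac12z^T\Sigma z+\tfrac12f^T\Lambda f,\qquad Qx=Cz+Ff+\Lambda\dot f .
\end{equation}
Furthermore,
\begin{gather}
HX_j=\Delta X_j=0\ \ (j\ge1),\qquad QX_1=\Lambda,\qquad QX_j=0\ \ (j\ge2),\label{van}\\
\Phi^TH=\Sigma\Psi^TE,\label{phih}\\
\dot\Sigma=-2\Phi^T\Delta\Phi,\label{zz}\\
C-\Psi\Sigma=2X_0^T\Delta\Phi,\label{fz}\\
F+F^T-\dot\Lambda=2X_0^T\Delta X_0.\label{ff}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{bal}, $\frac d{dt}\cH(x)\le0$ at every time at which $f$ vanishes.

Suppose that $HX_k\not\equiv0$ for some $k\ge1$, and take the largest such $k$. Then $\cH(x)=\cH(\Phi z+\sum_{j\le k}X_jf^{(j)})$ on $\II$. Fix $t$ and a vector $v$, and prescribe
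\[
z(t)=0,\quad f(t)=\dots=f^{(k-1)}(t)=0,\quad f^{(k)}(t)=v,\quad f^{(k+1)}(t)=sv
\]
with $s\in\mathbb R$. At time $t$, the derivative $\frac d{dt}\cH(x)$ equals $s\,v^TX_k^THX_kv$ plus a term independent of $s$. It is nonpositive for all $s$, so $HX_kv=0$. As $t$ and $v$ were arbitrary, this is a contradiction.

Thus $HX_j=0$ for $j\ge1$, and $\cH(x)=\cH(\Phi z+X_0f)$. The same argument with $z(t)$ arbitrary, $f(t)=0$ and $\dot f(t)=sv$ gives $X_0^TH\Phi=0$. This proves the formula for $\cH(x)$. It also gives $\Phi^THx=\Sigma z=\Sigma\Psi^TEx$ for every $x$, which is \eqref{phih}.

The power balance now reads
\[
x^T\Delta x=f^TQx-\tfrac12z^T\dot\Sigma z-f^T\Psi\Sigma z-\tfrac12f^T\dot\Lambda f-f^T\Lambda\dot f .
\]
After insertion of \eqref{sol}, this is at each time an identity of quadratic forms in the free variables $z,f,\dot f,\dots$. The right side vanishes when $z=0$ and $f=0$. Hence $\Delta X_j=0$ for $j\ge1$, and the left side contains no derivative of $f$. Comparing the terms that are bilinear in $f$ and $f^{(j)}$ gives the rest of \eqref{van}, and thereby the formula for $Qx$. The terms in $z$ and $f$ alone give \eqref{zz}--\eqref{ff}.
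\end{proof}

A dissipation inequality by itself allows a storage function to lose rank. For instance, $h(t)z^2$ is a storage function of $\dot z=0$ for every nonincreasing $h\ge0$. In a regular pHDAE this cannot happen to $\Sigma$.

\begin{lemma}\label{lem:ker}
For a regular pHDAE, $\ker\Sigma(t)$ is independent of $t$ and is contained in $\ker C(t)$.
\end{lemma}

\begin{proof}
Fix an interior point $t$. Let $\Pi$ be the orthogonal projector onto $\range Q(t)$. Since $\Delta\ge0$, we have $\Pi R\Pi\ge0$, and we put $\rho=(\Pi R\Pi)^{1/2}$. No continuity of $\Pi$ or $\rho$ in $t$ will be needed. We have $\Delta=Q^T\rho^2Q$ and $\|\rho\|^2\le\|R\|$.

From $\Delta X_1=0$ we get $\rho\Lambda=\rho QX_1=0$. The columns of $\rho$ thus lie in $\ker\Lambda$, and $\rho\dot\Lambda\rho=0$ by \eqref{min}. Put $\Gamma=\rho F\rho$. Multiplying \eqref{ff} by $\rho$ on both sides gives $\Gamma+\Gamma^T=2\Gamma^T\Gamma$, so $I-2\Gamma$ is orthogonal. Multiplying \eqref{fz} by $\rho$ from the left gives
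\[
(I-2\Gamma)^T\rho C=\rho\Psi\Sigma .
\]
For a constant vector $v$ and $h=v^T\Sigma v$, equation \eqref{zz} now yields
\[
0\le-\dot h=2\|\rho Cv\|^2=2\|\rho\Psi\Sigma v\|^2\le2\|R\|\,\|\Psi\|^2\,\|\Sigma\|\,h .
\]
The factor in front of $h$ is bounded on $\II$. By Gronwall's inequality, $h$ vanishes everywhere or nowhere, which is the first claim. If $h\equiv0$, then $\Delta\Phi v=0$ by \eqref{zz}, and $Cv=0$ by \eqref{fz}.
\end{proof}

\begin{theorem}\label{thm:rank}
In a regular pHDAE with smooth coefficients, $Q$ has constant rank on $\II$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ker}, the matrix function $\Omega=\Phi\Sigma^+\Phi^TE^T-X_0L$ is smooth. Let $t$ be an interior point, let $e\in\range Q(t)$, and put $p=e-Q\Omega e$ and $g=L^Tp$. We first show that, at time $t$,
\begin{equation}\label{key}
e=Q(\Omega e+X_0g)-\dot\Lambda g,\qquad \Lambda g=0,\qquad g^T\dot\Lambda g=0 .
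\end{equation}

Choose a smooth $x$ with $Qx=e$ and $\dot x=-Kx$ at time $t$, and let $f=\cD x$. At this time $f=-Le$, and $\Sigma z=\Phi^TE^Te$ by \eqref{phih}. Lemma~\ref{lem:ker} gives $C=C\Sigma^+\Sigma$, so \eqref{split} becomes $e=Q\Omega e+\Lambda\dot f$. Therefore $p\in\range\Lambda$.

By \eqref{van}, $E^T\Lambda=HX_1=0$, and in particular $E^Tp=0$. The first identity in \eqref{rec}, and the second one for $j=1$, can be written as
\[
I=E(\dot X_0+\Phi\Psi^T+KX_0)-LF,\qquad L\Lambda=E(\dot X_1+X_0+KX_1).
\]
Transposing the former gives $p=-F^Tg$. The latter gives $\Lambda L\Lambda=0$, hence $\Lambda g=0$ and $g^Tp=0$. By \eqref{min}, $g^T\dot\Lambda g=0$. It follows from \eqref{ff} that
\[
2g^TX_0^T\Delta X_0g=2g^TF^Tg=-2g^Tp=0 .
\]
So $\Delta X_0g=0$, and \eqref{ff} applied to $g$ gives $p=Fg-\dot\Lambda g$. This proves \eqref{key}.

Suppose that $\rank Q$ is not locally constant at some $t_*\in\II$. By lower semicontinuity of the rank there are interior points $t_k\to t_*$ with $\rank Q(t_k)>\rank Q(t_*)$. Counting dimensions, we find unit vectors in $\range Q(t_k)\cap\ker Q(t_*)^T$. A subsequence converges to a unit vector $e$ with $Q(t_*)^Te=0$.

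All matrices in \eqref{key} and in the definition of $g$ are continuous, so \eqref{key} holds at $t_*$ for this $e$. There $\Lambda e=X_1^TQ^Te=0$, so both $e$ and $g$ lie in $\ker\Lambda$. On this space the form $\dot\Lambda$ is semidefinite by \eqref{min}, and it vanishes at $g$. Hence $e^T\dot\Lambda g=0$. Multiplying the first equation of \eqref{key} by $e^T$ now gives $1=0$, a contradiction. Thus the rank is locally constant, and so constant on $\II$.
\end{proof}

\begin{remark}
Regularity is needed here. The scalar system with $E=J=K=0$, $R=1$ and no ports is a pHDAE for every function $Q$. Example~\ref{ex:gyr} shows that there is no corresponding statement for $E$ or $Q^TE$.
\end{remark}

\begin{theorem}\label{thm:index}
A regular pHDAE with smooth coefficients satisfies $\mu\le1+\dim\ker Q$. Equality is attained for every value of $\dim\ker Q$.
\end{theorem}

\begin{proof}
Equality holds in Example~\ref{ex:chain}. For the bound we may assume $\mu\ge2$. Choose a constant vector $w$ with $X_\mu w\not\equiv0$, and put $v_j=X_jw$. By \eqref{rec} and \eqref{van},
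\[
Ev_\mu=0,\qquad \cD v_j=-Ev_{j-1}\ \ (j\ge1),\qquad Qv_j=0\ \ (j\ge2).
\]
It suffices to show that $v_\mu,\dots,v_2$ are linearly independent at some time.

If not, let $j\ge2$ be the largest index for which $v_\mu,\dots,v_j$ are dependent at all times. Then $j<\mu$. On some compact subinterval, $V=[v_\mu,\dots,v_{j+1}]$ has full column rank and $v_j=VV^+v_j$. There $E\dot V-AV=EV\Gamma$ with a smooth $\Gamma$, so $\cD(V\xi)=EV(\dot\xi+\Gamma\xi)$.

The first column of $EV$ is zero. Hence every solution of $\dot\xi+\Gamma\xi=\varphi e_1$, with an arbitrary scalar function $\varphi$, gives a solution $V\xi$ of $\cD x=0$. These solutions form a space of infinite dimension. This contradicts Lemma~\ref{lem:sol}, because Hypothesis~\ref{hyp} also holds on the subinterval.
\end{proof}

\section{PHDAEs of arbitrary differentiation-index}\label{sec:main}

Consider a regular pHDAE. By Lemma~\ref{lem:ker}, after a constant orthogonal change of the variable $z$ we have $\Sigma=\diag(\Sigma_1,0)$, where $\Sigma_1$ is positive definite of some size $r$. Define
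\begin{gather*}
T=\diag(\Sigma_1^{1/2},I_{d-r}),\qquad \hat Q=\diag(I_r,0),\qquad \hat A=\dot TT^{-1},\\
\hat\Phi=\Phi T^{-1},\qquad \hat\Psi=\Psi T,\qquad Z=\hat\Psi^TE .
\end{gather*}
These functions are smooth, $\Sigma=T\hat QT$, and $\hat A$ vanishes outside its leading $r\times r$ block. Lemmas~\ref{lem:sol}, \ref{lem:split} and \ref{lem:ker} give
\begin{equation}\label{norm}
Z\hat\Phi=I,\qquad \hat\Phi^TH=\hat QZ,\qquad Q\hat\Phi=Q\hat\Phi\hat Q .
\end{equation}
In the variable $x_1=Tz=Zx$, the solution formula \eqref{sol} becomes
\begin{equation}\label{sol1}
x=\hat\Phi x_1+\sum_{j=0}^\mu X_jf^{(j)},\qquad \dot x_1=\hat Ax_1+\hat\Psi^Tf .
\end{equation}
We first show that $x_1$ can be split off by a transformation that preserves the pHDAE structure.

\begin{theorem}\label{thm:form}
Every regular pHDAE with smooth coefficients can be transformed, with smooth invertible $U,V$ on all of $\II$, into a pHDAE with state equation
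\[
\mx{I_d&0\\0&E_{22}}\mx{\dot x_1\\ \dot x_2}=\mx{\hat A&0\\A_{21}&A_{22}}\mx{x_1\\x_2}+U^TGu
\]
and with $U^{-1}QV=\diag(\hat Q,Q_{22})$, where $Q_{22}=\diag(I,0)$ is constant. The equation $E_{22}\dot x_2=A_{22}x_2+f_2$ has exactly one solution for every smooth $f_2$.
\end{theorem}

\begin{proof}
At an interior point, let $Q^Tw=0$. Then $w^TF=0$ and $\Lambda w=0$, so \eqref{min} and \eqref{ff} give $\Delta X_0w=0$. By \eqref{fz}, $w^T\Psi\Sigma=0$. The columns of $\hat\Psi\hat Q=\Psi\Sigma T^{-1}$ therefore lie in $\range Q$.

By Theorem~\ref{thm:rank}, $V_0=Q^+\hat\Psi\hat Q$ is smooth. It satisfies $QV_0=\hat\Psi\hat Q$ in the interior, and by continuity on $\II$. From \eqref{norm} we obtain $\hat QZV_0=\hat\Phi^TE^T\hat\Psi\hat Q=\hat Q$. Again by \eqref{norm}, the function $V_1=V_0+\hat\Phi(I-ZV_0)$ satisfies
\[
ZV_1=I,\qquad QV_1=\hat\Psi\hat Q .
\]
Let $V_2$ and $U_2$ be smooth bases of $\ker Z$ and $\ker(EV_1)^T$. Since $\hat\Psi^TEV_1=I$, the matrices $V=[V_1,V_2]$ and $U=[\hat\Psi,U_2]$ are invertible, and $U^TEV=\diag(I_d,E_{22})$. Moreover,
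\[
(EV_1)^TQV_2=(QV_1)^TEV_2=\hat QZV_2=0,
\]
so $QV_2=U_2Q_{22}$ for a smooth $Q_{22}$. It has constant rank, and a change of the bases $U_2,V_2$ turns it into $\diag(I,0)$.

By \eqref{sol1}, $\hat\Psi^T\cD x=\dot x_1-\hat Ax_1$ for every $x$, which gives the first block row. Finally, define $f$ by $\hat\Psi^Tf=0$ and $U_2^Tf=f_2$. The solutions of $E_{22}\dot x_2=A_{22}x_2+f_2$ correspond to the solutions of $\cD x=f$ with $x_1=0$. By \eqref{sol1} there is exactly one.
\end{proof}

It remains to eliminate the algebraic variables from the output, the energy and the dissipated power. Define $Y_0,\dots,Y_\mu$ through the product rule by
\[
\sum_{j=0}^\mu X_j(Gu)^{(j)}=\sum_{j=0}^\mu Y_ju^{(j)} .
\]

\begin{theorem}\label{thm:main}
Let \eqref{ph} be a regular pHDAE with smooth coefficients and any strangeness-index $\mu$. Then there is a system \eqref{red} of state dimension $d$, with smooth coefficients satisfying \eqref{redcond} on all of $\II$, that has the following properties.
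\begin{itemize}
\item[i)] A triple $(x,u,y)$ solves \eqref{ph} if and only if
\begin{equation}\label{state}
x=\hat\Phi x_1+\sum_{j=0}^\mu Y_ju^{(j)}
\end{equation}
for a solution $(x_1,u,y)$ of \eqref{red}. In this case $x_1=Zx$.
\item[ii)] Along every solution,
\begin{equation}\label{energy}
\cH(x)=\tfrac12x_1^T\hat Qx_1+\tfrac12u^TMu,\qquad
\mx{x\\u}^TW\mx{x\\u}=\mx{x_1\\u}^T\hat W\mx{x_1\\u}.
\end{equation}
\item[iii)] An initial value $x(t_0)=x^0$ is consistent with the input $u$ if and only if $(I-\hat\Phi Z)x^0=\sum_jY_ju^{(j)}$ at $t_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $f=Gu$ in \eqref{sol1}. The state equation of \eqref{ph} is then equivalent to \eqref{state} together with
\[
\dot x_1=\hat Ax_1+\hat Gu,\qquad \hat G=\hat\Psi^TG .
\]
By \eqref{split}, $Qx=Q\hat\Phi x_1+(FG+\Lambda\dot G)u+\Lambda G\dot u$.

Since $\Delta X_1=0$, the form $W\ge0$ vanishes on the columns of $[X_1^T,0]^T$. These columns therefore lie in $\ker W$, and so $P^T\Lambda=P^TQX_1=0$. As $B+P=G+2P$, the coefficient of $\dot u$ in the output is
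\[
M:=(B+P)^T\Lambda G=G^T\Lambda G\ge0 .
\]
Thus $y=\hat Cx_1+\hat Du+M\dot u+\frac12\dot Mu$, where
\[
\hat C=(B+P)^TQ\hat\Phi,\qquad \hat D=(B+P)^T(FG+\Lambda\dot G)+S+N-\tfrac12\dot M .
\]
By \eqref{norm}, $\hat C=\hat C\hat Q$. Define
\begin{align*}
\hat J&=\tfrac12(\hat A-\hat A^T),& \hat P&=\tfrac12(\hat C^T-\hat Q\hat G),& \hat S&=\tfrac12(\hat D+\hat D^T),\\
\hat R&=-\tfrac12(\hat A+\hat A^T),& \hat B&=\hat G+\hat P,& \hat N&=\tfrac12(\hat D-\hat D^T).
\end{align*}
Then $(\hat J-\hat R)\hat Q=\hat A$, $\hat B-\hat P=\hat G$ and $(\hat B+\hat P)^T\hat Q=\hat C$. This proves i). Part iii) follows, because $x_1(t_0)$ is free and equals $Zx(t_0)$.

The first identity in \eqref{energy} is \eqref{split} with $f=Gu$. Differentiating it and using $\hat Q\hat A=\hat A$, we find
\[
\frac d{dt}\cH(x)=x_1^T\hat Q(\hat Ax_1+\hat Gu)+u^T(y-\hat Cx_1-\hat Du)
=u^Ty-\mx{x_1\\u}^T\hat W\mx{x_1\\u}.
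\]
Comparison with \eqref{balu} gives the second identity in \eqref{energy}. Its left side is nonnegative, and the values of $x_1$ and $u$ at any given time are arbitrary. Hence $\hat W\ge0$, which completes \eqref{redcond}.
\end{proof}

\begin{remark}
If $\mu=0$, then $\Lambda=QX_1=0$ and $M=0$. We then recover the reduction of \cite[Theorem~19]{BMXZ} for smooth coefficients; that theorem is stated with less differentiability than is assumed here. Our construction uses a fundamental matrix and is not proposed as a numerical method.
\end{remark}

\begin{example}
In Example~\ref{ex:gyr} the reduced system has no state, and
\[
y=\mx{0&1\\-1&0}u+M\dot u+\tfrac12\dot Mu,\qquad M=\diag(c_2,c_1).
\]
The rank changes of $E$ reappear in $M$. In Example~\ref{ex:chain} the reduced system is $y=\dot u$, with energy $\frac12u^2$, for every $n$. The higher derivatives of $u$ occur only in \eqref{state}.
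\end{example}

\section{Structure-preserving regularization of pHDAE systems}\label{sec:reg}

We now ask when a regular pHDAE can be replaced by a strangeness-free one in the same variables. The pH structure turns out to impose no extra condition.

\begin{theorem}\label{thm:reg}
For a regular pHDAE \eqref{ph} with smooth coefficients, the following are equivalent.
\begin{itemize}
\item[i)] $Y_j=0$ for all $j\ge1$.
\item[ii)] Some regular strangeness-free equation $E'\dot x=A'x+G'u$ has the same solutions $(x,u)$ as the state equation of \eqref{ph}.
\item[iii)] Some regular strangeness-free pHDAE has the same solutions $(x,u,y)$ as \eqref{ph}, with the same energy and dissipated power along them.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly iii) implies ii).

Assume ii). By Lemma~\ref{lem:sol}, all solutions have the form $x=\Phi'z'+X_0'G'u$. Taking $u=0$ shows that $\range\Phi'=\range\hat\Phi$. Fix $t$, and take a solution with $x_1(t)=0$, $u(t)=0$ and arbitrary $\dot u(t),\dots,u^{(\mu)}(t)$. Then $x(t)\in\range\hat\Phi\cap\ker Z=\{0\}$, and \eqref{state} gives i).

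Assume i). The coefficient $\Lambda G$ of $\dot u$ in $Qx$ vanishes, so $M=0$. Applying $Z$ to \eqref{state} gives $ZY_0=0$. Hence $Y_0=V_2\Gamma$ with a smooth $\Gamma$, where $V_2$ is a smooth basis of $\ker Z$. The matrix $[\hat\Phi,V_2]$ is invertible. In the coordinates $x=\hat\Phi x_1+V_2w$, the solutions are described by \eqref{red} and $w=\Gamma u$.

Consider the system \eqref{ph} for the state $(x_1,w)$ with coefficients
\begin{gather*}
\tilde E=\diag(I,0),\quad \tilde Q=\diag(\hat Q,I),\quad \tilde J=\diag(\hat J,0),\quad \tilde R=\diag(\hat R,I),\quad \tilde K=0,\\
\tilde B=\mx{\hat B\\0},\qquad \tilde P=\mx{\hat P\\-\Gamma},\qquad \tilde S=\hat S+\Gamma^T\Gamma,\qquad \tilde N=\hat N .
\end{gather*}
Its Hamiltonian is $\frac12x_1^T\hat Qx_1$, and its dissipated power is that of \eqref{red} plus $\|w-\Gamma u\|^2$. So it is a pHDAE. Its second state equation is $0=-w+\Gamma u$, so it is regular and strangeness-free. Its output differs from that of \eqref{red} by $-\Gamma^T(w-\Gamma u)$, which vanishes along solutions. Transforming back to the variable $x$ gives iii).
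\end{proof}

If only the port variables have to be retained, then the index can always be lowered to at most two, and $M$ is the only obstruction to lowering it further.

\begin{theorem}\label{thm:port}
\begin{itemize}
\item[i)] The sets of input-output pairs of regular pHDAEs with smooth coefficients are exactly those of the systems \eqref{red} with smooth coefficients satisfying \eqref{redcond}. Each such system is realized by a regular pHDAE with $\mu\le1$ whose energy and dissipated power are given by \eqref{energy}.
\item[ii)] The input-output pairs of \eqref{red} are those of some regular strangeness-free descriptor system $E'\dot x=A'x+G'u$, $y=C'x+D'u$, structured or not, if and only if $M\equiv0$.
\end{itemize}
\end{theorem}

\begin{proof}
i) One inclusion is Theorem~\ref{thm:main}. Conversely, given \eqref{red}, take the state $(x_1,w_1,w_2)$ and
\begin{gather*}
E=\diag(I,M,0),\quad Q=\diag(\hat Q,I,I),\quad R=\diag(\hat R,0,0),\quad K=0,\\
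J=\mx{\hat J&0&0\\0&-\frac12\dot M&I\\0&-I&0},\quad B=\mx{\hat B\\0\\I},\quad P=\mx{\hat P\\0\\0},\quad S=\hat S,\quad N=\hat N .
\end{gather*}
These coefficients satisfy Definition~\ref{def:ph}. The equation $\cD x=f$ consists of an ordinary differential equation for $x_1$ and of
\[
w_1=f_3,\qquad w_2=M\dot f_3+\tfrac12\dot Mf_3-f_2 .
\]
By Lemma~\ref{lem:sol} the system is regular with $\mu\le1$. For $f=(B-P)u$ we have $f_2=0$ and $f_3=u$, which gives \eqref{red} and \eqref{energy}.

ii) If $M\equiv0$, then \eqref{red} is itself such a system. Conversely, suppose that one exists. Let $u_k(t)=k^{-1}\sin(kt)v$ with a constant vector $v$. By Lemma~\ref{lem:sol} with $\ell=0$, that system has outputs for $u_k$ that tend to zero uniformly. The outputs of \eqref{red} with $x_1(t_0)=0$ are $\cos(kt)Mv+o(1)$, uniformly on $\II$.

The differences of these two outputs are outputs of \eqref{red} for the zero input, so they lie in a fixed finite-dimensional space. They tend weakly to zero in $L_2$, and hence also in norm. Since $\|\cos(kt)Mv\|_{L_2}^2\to\frac12\|Mv\|_{L_2}^2$, we conclude that $Mv\equiv0$ for every $v$.
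\end{proof}

\section*{Conclusion}

Every regular linear pHDAE with smooth coefficients has been reduced, on the whole time interval, to a standard pH system and one lossless derivative term, together with an explicit formula for the state. Constant rank of $E$ is not needed, and constant rank of $Q$ follows from regularity. The differentiation-index can be as large as $2+\dim\ker Q$, but at most one derivative of the input reaches the output. Nonregular and nonlinear systems, and the minimal smoothness needed for the reduction, have not been treated.

\end{document}
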